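# The tolerance of the long Barzilai and Borwein stepsize to nonquadratic terms

Claude

*Autonomous unpublished manuscript*

The Barzilai and Borwein gradient method, with the long stepsize and no line search, converges for every strictly convex quadratic. We study the largest $\varepsilon$ for which it still converges, from every start, for every function whose Hessian stays between $(1-\varepsilon)A$ and $(1+\varepsilon)A$. For every symmetric positive definite matrix $A$, we prove that this tolerance lies between $50^{-N}$ and $Ce^{-cN}$. Here $N$ is the number of intervals $[t,4t/3]$ needed to cover the spectrum of $A$, and $C,c>0$ are absolute constants. Below the first bound the convergence is $R$-linear, and above the second the method can cycle. Hence, in a fixed dimension, the tolerance has a positive lower bound independent of the condition number, whereas for discrete Laplacians it lies between two powers of the mesh size.

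*Keywords*: unconstrained optimization; gradient method; global convergence; $R$-linear convergence; periodic orbit.

## 1. Introduction

Let $f$ be a smooth strongly convex function with minimizer $x^*$, and consider the problem

$$\min f(x),\quad x\in R^n. \tag{1.1}$$

Write $g_k=\nabla f(x_k)$, $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$. From any $x_0$ and any $\alpha_0>0$, the gradient method of Barzilai & Borwein (1988) with the long stepsize generates

$$x_{k+1}=x_k-\alpha_k^{-1}g_k, \tag{1.2}$$

where

$$\alpha_k=\frac{s_{k-1}^Ty_{k-1}}{s_{k-1}^Ts_{k-1}}\quad\text{for } k\geqslant1, \tag{1.3}$$

and it stops if $g_k=0$. We call this the BB method. A run from two arbitrary distinct points takes the same form after a shift of the index.

For strictly convex quadratics the theory is well developed. Raydan (1993) proved convergence, and Dai & Liao (2002) proved $R$-linear convergence, by an induction running from the smallest eigenvalue to the largest. Azmi & Kunisch (2020) carried this induction over to Hilbert spaces. In terms of the condition number $\kappa$, Li & Sun (2021) obtained the convergence factor $1-1/\kappa$, and Yang & Yuan (2026) the sharp factor $(\kappa-1)/(\kappa+1)$.

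Much less is known for other functions. Comparing finitely many steps with those taken on the quadratic model gives local $R$-linear convergence. This is outlined by Dai & Liao (2002), proved by Dai *et al.* (2006), and extended to strictly differentiable gradients by Yang & Yuan (2026). Global convergence can fail: Burdakov *et al.* (2019) found a cycle for a function of one variable whose second derivative varies by a factor of about $7.4$. One therefore adds a line search (Raydan, 1997) or restricts the step (Burdakov *et al.*, 2019; Zhou *et al.*, 2024).

So the unmodified method works when $f$ is close enough to a quadratic, and we ask how close it must be. The comparison argument allows a perturbation that shrinks as $\kappa$ grows, but it does not show whether this restriction is real.

Let $A$ be symmetric positive definite, with eigenvalues $\lambda_1\leqslant\dots\leqslant\lambda_n$ and $\kappa=\lambda_n/\lambda_1$. For $0\leqslant\varepsilon<1$, let $\mathcal F(A,\varepsilon)$ be the class of $C^2$ functions such that

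$$(1-\varepsilon)A\preceq\nabla^2f(x)\preceq(1+\varepsilon)A\quad\text{for all }x. \tag{1.4}$$

Relative conditions of this kind are familiar for Newton's method (Karimireddy *et al.*, 2018). We define the *tolerance* $\varepsilon^*(A)$ as the supremum of the $\varepsilon$ for which the BB method converges to $x^*$ for all $f\in\mathcal F(A,\varepsilon)$, all $x_0$ and all $\alpha_0>0$. We define the *number of spectral scales* $N=N(A)$ as the least number of intervals $[t,4t/3]$ that cover the eigenvalues of $A$. Thus

$$N\leqslant\min\{n,\;1+\log\kappa/\log(4/3)\}. \tag{1.5}$$

Our result is that there are absolute constants $C,c>0$ such that, **for every** $A$,

$$50^{-N(A)}\leqslant\varepsilon^*(A)\leqslant Ce^{-cN(A)}. \tag{1.6}$$

The robustness of the method is therefore governed by the number of spectral scales. To our knowledge, neither inequality was known. The first gives global convergence for nonquadratic functions of arbitrarily large condition number. The second shows that an exponential loss in the induction over eigenvalues, which does not affect the asymptotic rate for quadratics, cannot be avoided for general functions.

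In Section 2 we prove the first inequality, by applying the induction of Raydan and of Dai and Liao to the length of the path of iterates. As in Azmi & Kunisch (2020), the eigenvalues are grouped into bands. In Section 3 we prove the second by constructing periodic orbits. Consequences and limitations are discussed in Section 4.

## 2. Convergence analysis

Let $f\in\mathcal F(A,\varepsilon)$, and translate the variables so that $x^*=0$. We use the Euclidean norm and inner product, and set

$$\xi=A^{-1/2}x,\qquad z=A\xi,\qquad F(z)=f(A^{-1/2}z).$$

Then (1.4) is equivalent to $\|\nabla^2F-I\|\leqslant\varepsilon$. With $h_k=\nabla F(z_k)=A^{-1/2}g_k$ and $\sigma_k=\xi_{k+1}-\xi_k$, the BB method becomes

$$\sigma_k=-\frac{h_k}{\alpha_k},\qquad \alpha_{k+1}=\frac{\langle A\sigma_k,h_{k+1}-h_k\rangle}{\langle A\sigma_k,\sigma_k\rangle}. \tag{2.1}$$

The map $\nabla F(z)-z$ has Lipschitz constant $\varepsilon$ and vanishes at $0$. Hence

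$$\|h_k-h_{k-1}-A\sigma_{k-1}\|\leqslant\varepsilon\|A\sigma_{k-1}\|,\qquad \|h_k-A\xi_k\|\leqslant\varepsilon'\|h_k\|, \tag{2.2}$$

where $\varepsilon'=\varepsilon/(1-\varepsilon)$. Also $(1-\varepsilon)\lambda_1\leqslant\alpha_k\leqslant(1+\varepsilon)\lambda_n$ for $k\geqslant1$.

In the two lemmas below, $\varepsilon\leqslant1/50$, and $k\geqslant1$ is an index at which the method has not stopped. The first lemma bounds the part of a step that belongs to the large eigenvalues by the parts that belong to the small ones. No factor $\kappa$ appears.

LEMMA 2.1 Let $U$ be the spectral projector of $A$ for the eigenvalues greater than $\frac54\alpha_k$, and let $V=I-U$. Then

$$\|U\sigma_k\|\leqslant\|V\sigma_k\|+3\|V\sigma_{k-1}\|. \tag{2.3}$$

*Proof.* Put $T=A/\alpha_k$ and $\sigma=\sigma_{k-1}$. By (2.1) and (2.2),

$$(1-\varepsilon)\|T\sigma\|^2\leqslant\langle T\sigma,\sigma\rangle .$$

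The function $(1-\varepsilon)\tau^2-\tau$ is at least $0.18\tau^2$ for $\tau>5/4$, and at least $-0.256$ for all $\tau$. Expanding in eigenvectors, we get $0.18\|UT\sigma\|^2\leqslant0.256\|V\sigma\|^2$. Since $\|VT\sigma\|\leqslant1.25\|V\sigma\|$, it follows that

$$\|UT\sigma\|\leqslant1.2\|V\sigma\|,\qquad\|U\sigma\|\leqslant\|V\sigma\|,\qquad\|T\sigma\|\leqslant2.5\|V\sigma\|. \tag{2.4}$$

With $u=\alpha_{k-1}/\alpha_k$, relations (2.1) and (2.2) give

$$\sigma_k=u\sigma-T\sigma+r,\qquad\|r\|\leqslant\varepsilon\|T\sigma\|\leqslant0.05\|V\sigma\|.$$

Applying $V$ yields $u\|V\sigma\|\leqslant\|V\sigma_k\|+1.3\|V\sigma\|$. Applying $U$ and using (2.4) yields $\|U\sigma_k\|\leqslant(u+1.25)\|V\sigma\|$. These two bounds imply (2.3). □

Set $\nu_1=\lambda_1$, and let $\nu_{j+1}$ be the smallest eigenvalue exceeding $4\nu_j/3$, as long as there is one. The intervals $[\nu_j,4\nu_j/3]$ cover the spectrum, and no interval $[t,4t/3]$ contains two of the $\nu_j$. So there are exactly $N$ of them. Let $P_j$ be the spectral projector for the $j$th interval, and write

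$$Q_j=P_1+\dots+P_j,\qquad Q_0=0,\qquad\rho=1-\frac1{40\kappa}.$$

LEMMA 2.2 For $1\leqslant j\leqslant N$,

$$\begin{aligned}\|P_j\sigma_k\|\leqslant{}&10\big(\rho\|P_j\xi_k\|-\|P_j\xi_{k+1}\|\big)+12\varepsilon\|\sigma_k\|\\&+11.5\big(\|Q_{j-1}\sigma_k\|+3\|Q_{j-1}\sigma_{k-1}\|\big).\end{aligned} \tag{2.5}$$

*Proof.* Put $T=A/\alpha_k$ and $v=P_j\xi_k$. From (2.2) and $\|v\|\leqslant2\kappa\|Tv\|$ we have

$$\|P_j\sigma_k+Tv\|\leqslant\varepsilon'\|\sigma_k\|,\qquad\|v\|\leqslant\rho\|v\|+\tfrac1{20}\|Tv\|. \tag{2.6}$$

Suppose first that all eigenvalues of $T$ on the range of $P_j$ are at most $5/3$. Each such eigenvalue $\tau$ satisfies $|1-\tau|\leqslant1-\tau/5$, and any two of them have ratio at most $4/3$. Therefore $\|(I-T)v\|\leqslant\|v\|-\frac3{20}\|Tv\|$, and (2.6) gives

$$\|P_j\xi_{k+1}\|\leqslant\rho\|v\|-\tfrac1{10}\|Tv\|+\varepsilon'\|\sigma_k\|\leqslant\rho\|v\|-\tfrac1{10}\|P_j\sigma_k\|+1.1\varepsilon'\|\sigma_k\|.$$

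As $11\varepsilon'\leqslant12\varepsilon$, this proves (2.5) in the first case.

Otherwise, all these eigenvalues exceed $5/4$. Then the range of $P_j$ lies in that of $U$, and the range of $V$ lies in that of $Q_{j-1}$. By Lemma 2.1,

$$\|P_j\sigma_k\|\leqslant\|Q_{j-1}\sigma_k\|+3\|Q_{j-1}\sigma_{k-1}\|. \tag{2.7}$$

Moreover, by (2.6),

$$\|P_j\xi_{k+1}\|\leqslant\|v\|+\|P_j\sigma_k\|\leqslant\rho\|v\|+1.05\|P_j\sigma_k\|+0.05\varepsilon'\|\sigma_k\|.$$

Multiply this by $10$, add $\|P_j\sigma_k\|$ to both sides, and use (2.7) on the right. The result implies (2.5). □

We can now prove the first inequality in (1.6), together with a rate. Write $\|x\|_{A^{-1}}=\|A^{-1/2}x\|$.

THEOREM 2.3 Let $f\in\mathcal F(A,\varepsilon)$ with $\varepsilon\leqslant50^{-N}$. For any $x_0$ and any $\alpha_0>0$, the BB iterates satisfy

$$\|x_k-x^*\|_{A^{-1}}\leqslant50^N\Big(1-\frac1{40\kappa}\Big)^kE\quad\text{for }k\geqslant1, \tag{2.8}$$

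where $E=\|x_1-x^*\|_{A^{-1}}+\|x_1-x_0\|_{A^{-1}}$.

*Proof.* Note that $E=\|\xi_1\|+\|\sigma_0\|$. Fix $K\geqslant1$ such that $\sigma_K$ is defined, and let

$$L_j=\sum_{k=1}^K\rho^{-k}\|Q_j\sigma_k\|.$$

Multiply (2.5) by $\rho^{-k}$ and sum over $k$. The first term on the right telescopes, so

$$\begin{aligned}L_j&\leqslant L_{j-1}+10\|\xi_1\|+12\varepsilon L_N+11.5\big(L_{j-1}+3\rho^{-1}(L_{j-1}+\|\sigma_0\|)\big)\\&\leqslant49L_{j-1}+36E+12\varepsilon L_N,\end{aligned}$$

where we used $\rho^{-1}\leqslant40/39$. Since $L_0=0$, induction on $j$ gives

$$L_N\leqslant\frac{49^N}{48}(36E+12\varepsilon L_N)\leqslant\tfrac34\,50^NE+\tfrac14L_N .$$

Thus $\sum_{k\geqslant1}\rho^{-k}\|\sigma_k\|\leqslant50^NE$. If the method stops, its last iterate is $x^*$. If it does not, then $h_k=-\alpha_k\sigma_k\to0$, and so $\xi_k\to0$. In both cases $\|\xi_k\|\leqslant\sum_{i\geqslant k}\|\sigma_i\|\leqslant50^N\rho^kE$. □

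## 3. Construction of cycles

Two long steps that reduce one component of the error can enlarge all the components that belong to larger eigenvalues. The new components may have a small sum of squares and yet a large sum. If they are removed one at a time, and each removal repeats the effect, the path becomes exponentially long. An exponentially weak coupling, acting along this path, can then restore the component that was reduced first.

We describe this process in a model with prescribed stepsizes, and then show that the BB method can follow the model. Some ingredients have precedents. Gupta *et al.* (2021) use widely separated eigenvalues to obtain long paths for gradient descent, and Zhou *et al.* (2026) study the repeated excitation of high components by long steps. Prescribing iterates and then interpolating a function is a standard way to build counterexamples (Powell, 1984; Dai, 2002).

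Let $0<\mu_0<\dots<\mu_J$ and $B=\operatorname{diag}(\mu_0,\dots,\mu_J)$. The coordinates of $v\in R^{J+1}$ are $v(0),\dots,v(J)$, and $e_0,\dots,e_J$ are the unit vectors. Fix $\omega\geqslant0$. A *round* with parameter $\beta\in(0,2\mu_J]$ and remainder $r$ maps $v$ to

$$v^+=(I-D)^2v+\omega be_0+r,\qquad D=B/\beta, \tag{3.1}$$

where $b>0$ is required to satisfy

$$b^2=\langle v,D^3(I-D)v\rangle. \tag{3.2}$$

An $(M,\theta)$-*schedule of strength* $\omega$ is a nonempty sequence of at most $M$ successive rounds that returns to its initial vector, and in which every round satisfies

$$\|v\|\leqslant M,\qquad b\geqslant\theta/M,\qquad\|r\|\leqslant M\theta^4. \tag{3.3}$$

LEMMA 3.1 Let $J\geqslant1$, and suppose that $\mu_j\geqslant1000\mu_{j-1}$ for $1\leqslant j\leqslant J$. Let $M=200^{J+1}$ and $0<\theta\leqslant1/100$. Then there is an $(M,\theta)$-schedule of strength $\omega\leqslant606(1.004)^{-J}$.

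*Proof.* We use two kinds of round. An *excitation at level* $i$ has $\beta=2\mu_i$ and $r=0$. A *reduction at level* $j\geqslant1$, with factor $t\in[0,10^{-4}]$, has

$$1-\mu_j/\beta=(t+\theta^4)^{1/2},\qquad r=-\theta^4v(j)e_j .$$

It multiplies $v(j)$ by $t$, and $\mu_j<\beta\leqslant1.02\mu_j$. The coordinates $v(1),\dots,v(J)$ evolve independently of $v(0)$ and $\omega$, so we treat them first.

*Order of the rounds.* Let $\gamma=1/100$ and $q=199/200$. For $S\subseteq\{1,\dots,J\}$ put

$$i(S)=\max(S\cup\{0\}),\qquad a_S=\gamma^{|S|}q^{i(S)}.$$

List the nonempty sets $S$ in increasing order of $\sum_{j\in S}2^{J-j}$, and put the empty set last. For each $S$ in turn, perform *stage* $S$. It consists of reductions at the levels $J,J-1,\dots,i(S)+1$, followed by an excitation at level $i(S)$. We shall choose the factors so that stage $S$ ends with

$$v(j)=a_{S\cup\{j\}}\quad\text{for all }j>i(S). \tag{3.4}$$

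We start from $v(j)=a_{\{j\}}$, $j\geqslant1$, as if stage $\emptyset$ had just ended. The last stage then restores these values.

Fix $j\geqslant1$, and suppose that a stage $S_0$ with $i(S_0)<j$ ends with $v(j)=a:=a_{S_0\cup\{j\}}$. The following stages are the sets $S_0\cup S_1$ with $\emptyset\ne S_1\subseteq\{j,\dots,J\}$, and then a stage that contains a reduction at level $j$. Before that reduction there is no round at a level below $j$. There is one excitation at level $j$, in stage $S_0\cup\{j\}$, and it divides $v(j)$ by $4$. For each $d\geqslant1$ there are at most $2^{d+1}$ rounds at level $j+d$, each multiplying $v(j)$ by a number in $[1-2\cdot1000^{-d},1]$. The product of all these numbers is at least $0.99$. Hence, whatever factors are used,

$$v(j)\in[0.99a,a]\ \text{ just before its excitation},\qquad v(j)\in[a/5,a/4]\ \text{ just before its reduction}. \tag{3.5}$$

The same count shows that the product of $(1-\mu_0/\beta)^2$ over all rounds at positive levels is at least $0.99$.

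*Choice of the factors.* Consider stage $S$, and let $i=i(S)$. Denote by $\beta_l$ its parameter at level $l$, by $t_j$ its factor at level $j$, and by $\hat v_j$ the value of $v(j)$ just before that reduction. Condition (3.4) reads

$$t_j=\frac{a_{S\cup\{j\}}}{\hat v_j\Pi_j},\qquad\Pi_j=\prod_{l=i}^{j-1}\Big(\frac{\mu_j}{\beta_l}-1\Big)^2,\qquad i<j\leqslant J. \tag{3.6}$$

The preceding stage is $(S\setminus\{i\})\cup\{i+1,\dots,J\}$. So for $j=i+d$ the number $a$ in (3.5) is $\gamma^{|S\setminus\{i\}|+d}q^j$, and $a_{S\cup\{j\}}\leqslant\gamma^{1-d}a$. Also $\Pi_j\geqslant1000^{2d}/16$. The quotient in (3.6) is therefore positive and at most

$$80\gamma^{1-d}1000^{-2d}\leqslant10^{-4}.$$

It depends continuously on $(t_{i+1},\dots,t_J)\in[0,10^{-4}]^{J-i}$, so Brouwer's theorem gives a solution of (3.6). This defines all the stages in turn. After its reduction, $v(j)$ increases to the value (3.4). Thus $0<v(j)\leqslant1$ throughout, for every $j\geqslant1$.

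*Lower bounds for $b$.* Write $D_l=\mu_l/\beta$. Coordinates below the level of a round contribute non-negatively to (3.2). A coordinate $l$ above that level has $D_l\geqslant500$, and it contributes

$$-\Big(\frac{D_l}{D_l-1}\Big)^3v^+(l)^2\geqslant-1.01\,v^+(l)^2 .$$

At the excitation of stage $S$ we have $v(i)\geqslant0.99a_S$ by (3.5). For $S=\emptyset$ we ensure this by setting $v(0)=1$ just before the excitation. By (3.4),

$$\sum_{l>i}v^+(l)^2\leqslant a_S^2\,\frac{\gamma^2q^2}{1-q^2}\leqslant\frac{a_S^2}{100}.$$

Hence $b^2\geqslant(0.98/16-0.0101)a_S^2$, and so

$$b\geqslant a_S/5. \tag{3.7}$$

Now take the reduction at level $j$ in stage $S$, and let $l>j$. The remaining rounds of the stage multiply $v^+(l)$ by at least $(\mu_l/\mu_j)^2\Pi_j$. Since $a_{S\cup\{l\}}\leqslant a_{S\cup\{j\}}$, relations (3.4) and (3.6) give $v^+(l)\leqslant t_j\hat v_j1000^{-2(l-j)}$. With $\eta=(t_j+\theta^4)^{1/2}$, coordinate $j$ contributes at least $0.96\eta\hat v_j^2$ to (3.2), while $t_j\leqslant\eta^2$. It follows that

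$$b^2\geqslant0.9\eta\hat v_j^2\geqslant0.9\theta^2\hat v_j^2 .$$

Since $a_S\geqslant101^{-J}$ and $\hat v_j\geqslant101^{-J}/5$, every round has $b\geqslant\theta/M$. For rounds at positive levels, these bounds hold for any value of $v(0)$.

*Choice of $\omega$.* Read the rounds cyclically, beginning with the excitation at level $0$ and with $v(0)=1$. Let $\Phi(\omega)$ be the value of $v(0)$ after one full cycle. The function $\Phi$ is continuous, and $\Phi(0)\leqslant1/4$. By (3.7),

$$\Phi(\omega)\geqslant\frac{0.99\,\omega}{5}\sum_Sa_S,\qquad\sum_Sa_S\geqslant\gamma(1+\gamma)^{J-1}q^J\geqslant\frac{(1.004)^J}{101}.$$

So $\Phi(\omega)=1$ for some $\omega\leqslant606(1.004)^{-J}$. For this $\omega$ the schedule closes, and $0<v(0)\leqslant1/0.99$ throughout. There are $2^{J+1}-1$ rounds, and (3.3) holds in each. □

The next lemma uses two further eigenvalues, $R$ and $R'$. A tiny component along the first makes the BB method choose the prescribed $\beta$ twice, up to a small error. A component along the second separates the rounds in space, so that the errors of each round can be corrected independently.

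LEMMA 3.2 There are absolute constants $C_0,C_1\geqslant1$ with the following property. Let $M\geqslant2$ and $0<\theta\leqslant M^{-C_1}$. Suppose that $\mu_0,\dots,\mu_J,R,R'$ are eigenvalues of $A$ with

$$\mu_J\leqslant\theta^{10}R,\qquad R\leqslant\theta^{10}R', \tag{3.8}$$

and that there is an $(M,\theta)$-schedule of strength $\omega\leqslant1$. Then there is a $C^\infty$ function $F$ with

$$\|\nabla^2F-I\|\leqslant C_0\omega+M^{C_1}\theta$$

everywhere, for which (2.1) has a nonconstant periodic orbit.

*Proof.* In this proof $O(t)$ denotes a scalar or vector of norm at most $M^Ct$, where $C$ is an absolute constant independent of $C_1$. For example, $1/b=O(\theta^{-1})$. By taking $C_1$ large, we make each term $O(\theta)$ below smaller than any required fixed power of $1/M$.

The orbit will lie in the span of $J+3$ orthonormal eigenvectors for the given eigenvalues. We write its points as $\xi=(v,p,w)$, where $v\in R^{J+1}$ and the scalars $p$ and $w$ belong to $R$ and $R'$. All perturbations of $\frac12\|z\|^2$ will depend on these $J+3$ coordinates only.

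*Step 1: the coupling and the labels.* Let $\zeta$ and $u$ be the coordinates of $z=A\xi$ that belong to $\mu_0$ and $R$. Fix a smooth $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Fix a smooth $\varphi$, supported in $[-2,2]$, with $\varphi(t)=t$ on $[-1,1]$. Define

$$\psi(z)=-\omega\,\chi\Big(\frac{u}{\theta^5R}\Big)\,u^2\varphi(\zeta/u),\qquad F_0(z)=\tfrac12\|z\|^2+\psi(z),$$

with $\psi=0$ for $u\leqslant\theta^5R$. For $u>0$ the function $u^2\varphi(\zeta/u)$ is homogeneous of degree two and vanishes when $|\zeta|\geqslant2u$. Therefore

$$\|\nabla^2\psi\|\leqslant C_0\omega,\qquad\|\nabla\psi\|\leqslant C_0\omega|u|$$

for an absolute constant $C_0$. Moreover, $\psi=-\omega\zeta u$ when $u>2\theta^5R$ and $|\zeta|<u$.

Give each round a label $\ell\in[\theta^2,2\theta^2]$ such that any two rounds differ by at least $1/(8M)$ both in $\log\ell$ and in $\log(b^2/\ell)$. The labels can be chosen one at a time, because the earlier rounds exclude values of $\log\ell$ of total measure at most $1/2<\log2$.

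*Step 2: four BB steps for each round.* Fix a round, with data $v,\beta,D,b,\ell$. Apply (2.1) to $F_0$, starting from

$$\xi_0=\Big(v,\ \frac{b\beta^2}{R^2},\ \frac{\ell R\beta^2}{\theta^2R'^3}\Big),\qquad\alpha_0=\frac{R'}{1-\theta^2}. \tag{3.9}$$

Let $c_k=\langle v,D^kv\rangle$, so that $c_3-c_4=b^2>0$. Hölder's inequality $c_3\leqslant c_0^{1/4}c_4^{3/4}$ gives $c_4\leqslant c_0$, and hence $c_k\leqslant c_0\leqslant M^2$ for $0\leqslant k\leqslant4$. In particular $b$, $Dv$ and $D^2v$ are $O(1)$, however large the ratios of the $\mu_j$ may be. Also $1/c_3=O(\theta^{-2})$.

If $\nabla\psi$ vanishes at $z_k$ and $z_{k+1}$, then (2.1) gives

$$\alpha_{k+1}=\langle\xi_k,A^4\xi_k\rangle/\langle\xi_k,A^3\xi_k\rangle. \tag{3.10}$$

The first step multiplies $w$ by $\theta^2$, and every other coordinate by $1+O(\theta^{10})$. So for $k=0,1$,

$$\beta^{-4}\langle\xi_k,A^4\xi_k\rangle=c_4+b^2+O(\theta^{10}),\qquad\beta^{-3}\langle\xi_k,A^3\xi_k\rangle=c_3+O(\theta^{10}).$$

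Since $p_0,p_1=O(\theta^{20})$, formula (3.10) applies for $k=0$ and gives $\alpha_1=\beta(1+O(\theta^8))$. Then $p_2=O(\theta^{10})$, so it applies for $k=1$ too, and $\alpha_2=\beta(1+O(\theta^8))$. Consequently

$$\xi_3=\Big((I-D)^2v+O(\theta^8),\ \ b(1+O(\theta^8)),\ \ \frac{\ell R}{R'}(1+O(\theta^8))\Big).$$

The first block of $\sigma_2$ is $O(1)$, and its last two coordinates have the same form as those of $\xi_3$.

Near $z_3$ we have $\psi=-\omega\zeta u$, so $\nabla\psi(z_3)=(-\omega Rp_3e_0,\,O(\theta^{10}R),\,0)$. As $h_3-h_2=A\sigma_2+\nabla\psi(z_3)$, we obtain

$$\alpha_3=\frac{R^2(b^2+\ell^2)(1+O(\theta^8))+O(\theta^{10}R^2)}{Rb^2(1+O(\theta^8))+O(\theta^{10}R)}=R\big(1+O(\theta^4/b^2)\big).$$

Note that $\theta^4/b^2=O(\theta^2)$ and $\theta^4/b=O(\theta^3)$. Using (3.1) and (3.3), we conclude that

$$\xi_4=\big(v^++O(\theta^3),\ O(\theta^3),\ -\ell(1+O(\theta^2))\big), \tag{3.11}$$

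$$\sigma_3=\big(O(1),\ -b(1+O(\theta^2)),\ -\ell(1+O(\theta^2))\big). \tag{3.12}$$

*Step 3: joining one round to the next.* Let $\xi_6=(v^+,p_6,w_6)$ be the starting point (3.9) of the next round, and let $\xi_7$ be the iterate that follows it. Then $p_6=O(\theta^{20})$, and $w_6,w_7=O(\theta^{40}R/R')$. We insert a point

$$\xi_5=(v^+,p_6,w_5)$$

and prescribe the gradients $h_4=-\alpha_4\sigma_4$ and $h_5=-\alpha_5\sigma_5$. The numbers $w_5,\alpha_4,\alpha_5$ are to be found. When $h_k=-\alpha_k\sigma_k$ and $h_{k+1}=-\alpha_{k+1}\sigma_{k+1}$, the stepsize rule in (2.1) is equivalent to

$$\alpha_{k+1}\langle A\sigma_k,\sigma_k+\sigma_{k+1}\rangle=\alpha_k\langle A\sigma_k,\sigma_k\rangle. \tag{3.13}$$

We need (3.13) for $k=3,4,5$, with $\alpha_6=R'/(1-\theta^2)$.

Take any $\alpha_4\in[R'/2,2R']$. By (3.12), $\alpha_3\langle A\sigma_3,\sigma_3\rangle/\alpha_4=O(\theta^4R)=Rb^2O(\theta^2)$, while

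$$\langle A\sigma_3,\xi_5-\xi_3\rangle=Rb^2(1+O(\theta^2))-R'\ell\,(1+O(\theta^2))\,w_5 .$$

So (3.13) for $k=3$ is a linear equation for $w_5$. Its solution is continuous in $\alpha_4$ and satisfies

$$R'w_5=\frac{Rb^2}{\ell}\,(1+O(\theta^2))\geqslant\frac{R}{4M^2}. \tag{3.14}$$

In particular $w_5=O(\theta^8)$.

Only the last coordinate of $\sigma_5$ is nonzero. Hence

$$\frac{|\langle A\sigma_4,\sigma_5\rangle|}{\langle A\sigma_4,\sigma_4\rangle}\leqslant\frac{|w_6-w_5|}{|w_5-w_4|}=O(\theta^6),\qquad\frac{|\langle A\sigma_5,\sigma_6\rangle|}{\langle A\sigma_5,\sigma_5\rangle}=\frac{|w_7-w_6|}{|w_6-w_5|}=O(\theta^6).$$

Thus (3.13) for $k=4,5$ defines $\alpha_5$ and $\alpha_6$ as continuous functions of $\alpha_4$, both of the form $\alpha_4(1+O(\theta^6))$. By the intermediate value theorem, some $\alpha_4$ gives exactly $\alpha_6=R'/(1-\theta^2)$. For this choice, $\alpha_4$ and $\alpha_5$ are both $R'(1+O(\theta^2))$.

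We now compare the prescribed gradients with those of $F_0$. By (3.11), $\sigma_4=(O(\theta^3),O(\theta^3),w_5-w_4)$ and $\nabla\psi(z_4)=O(\theta^3R)$. Also $\sigma_5=(0,0,w_6-w_5)$ and $\nabla\psi(z_5)=0$. Therefore

$$h_4-\nabla F_0(z_4)=O(\theta^3R'),\qquad h_5-\nabla F_0(z_5)=O(\theta^{10}R)+O(\theta^2R'w_5).$$

In view of (3.11) and (3.14), this gives

$$d_k:=h_k-\nabla F_0(z_k)=O(\theta)\,|R'w_k|\quad\text{for }k=4,5. \tag{3.15}$$

*Step 4: interpolation.* Carry out Steps 2 and 3 for every round. For $k=4,5$, surround each point $z_k$ by the ball of radius $\delta_k=|R'w_k|/(100M)$.

These balls are pairwise disjoint and contain no other point of the orbit, as the last coordinate $R'w$ of $z$ shows. At the points $z_0,\dots,z_3$ this coordinate is $O(\theta^2R)$. At $z_4$ it is $-R'\ell(1+O(\theta^2))$, and at $z_5$ it is given by (3.14). This separates the three types of point. Two points $z_4$, or two points $z_5$, from different rounds are separated by the choice of the labels.

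Fix a smooth function $\phi$ on $[0,\infty)$ that equals $1$ near $0$ and vanishes on $[1/2,\infty)$. Define

$$F(z)=F_0(z)+\sum\phi\big(\|z-z_k\|/\delta_k\big)\langle d_k,z-z_k\rangle,$$

where the sum runs over all rounds and over $k=4,5$. The terms have disjoint supports, and by (3.15) each has Hessian $O(\theta)$. So $F$ satisfies the stated bound. It has the prescribed gradient at every point constructed above. These points therefore form a periodic orbit of (2.1), with six points for each round. □

The two lemmas give the second inequality in (1.6).

THEOREM 3.3 There are absolute constants $C,c>0$ such that the following holds for every symmetric positive definite $A$. If $Ce^{-cN(A)}\leqslant\varepsilon<1$, then there are a $C^\infty$ function $f\in\mathcal F(A,\varepsilon)$, a point $x_0$ and a number $\alpha_0>0$ for which the BB iterates are periodic and nonconstant.

*Proof.* For $J\geqslant1$, let $M=200^{J+1}$ and $\theta=M^{-C_1-1}$. The eigenvalues $\nu_1,\dots,\nu_N$ of Section 2 have successive ratios greater than $4/3$, and $(4/3)^{25}>1000$. So we may take $\mu_j=\nu_{25j+1}$ in Lemma 3.1. Since $\log(1/\theta)$ is a constant multiple of $J+1$, there is an absolute constant $C_2$ such that these eigenvalues, and two more satisfying (3.8), are available whenever $N\geqslant C_2(J+1)$.

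Take $J=\lfloor N/C_2\rfloor-1$. By enlarging $C$, we may assume that $N$ is so large that $606(1.004)^{-J}\leqslant1$. Lemmas 3.1 and 3.2 then give a function $F$ with a nonconstant periodic orbit and with

$$\|\nabla^2F-I\|\leqslant606\,C_0(1.004)^{-J}+200^{-J-1}\leqslant Ce^{-cN}$$

for suitable absolute constants $C$ and $c$. The function $f(x)=F(A^{1/2}x)$ has the required properties. □

## 4. Some discussions

Theorems 2.3 and 3.3 determine $\log(1/\varepsilon^*(A))$ for every $A$, up to absolute multiplicative and additive constants. Two opposite cases are worth stating.

Suppose first that the dimension is fixed. By (1.5), the BB method converges globally on $\mathcal F(A,50^{-n})$, however ill-conditioned $A$ is. The matrix $\operatorname{diag}(2,4,\dots,2^n)$ has $N=n$, so the exponential dependence on $n$ is necessary. Likewise, if the spectrum lies in a fixed number of clusters of bounded relative width, the tolerance has a positive lower bound independent of both $n$ and $\kappa$.

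Suppose next that successive eigenvalues of $A$ have ratio at most $4$. Then $\kappa\leqslant(16/3)^N$, and (1.5) and (1.6) give

$$\tfrac1{50}\kappa^{-14}\leqslant\varepsilon^*(A)\leqslant C\kappa^{-c'}$$

with an absolute constant $c'>0$. This covers the standard finite-difference Dirichlet Laplacian on a cube, whose condition number is of the order of the inverse square of the mesh size. Its tolerance therefore tends to zero under mesh refinement. By contrast, steepest descent with exact line search converges on $\mathcal F(A,\varepsilon)$ for every $\varepsilon<1$.

Theorem 2.3 also makes the local result of Dai & Liao (2002) explicit. The bound on $L_N$ uses (1.4) only on the convex hull of $x^*,x_0,\dots,x_K$, and it gives $\|\xi_{K+1}\|\leqslant(1+50^N)E$. By induction on $K$, it is enough that $x^*$ be a stationary point and that (1.4) hold, with $\varepsilon\leqslant50^{-N}$, on the set $\|x-x^*\|_{A^{-1}}\leqslant2\cdot50^NE$.

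Several questions remain open. The constant $c$ produced by our construction is very small, and we have not found the best base of the exponential in (1.6). We do not show that the cycles attract nearby orbits, so Theorem 3.3 says nothing about a random starting point. The functions that we construct are general members of $\mathcal F(A,\varepsilon)$, and perturbations with more structure, such as separable ones, may be tolerated better. Finally, the results concern the stepsize (1.3) only. The two stepsizes of Barzilai and Borwein are equivalent under a change of variables for quadratics, but this equivalence does not extend to the class (1.4).
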